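# Tuning Parameters, Bessel Functions, and the Bayesian Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two tuning parameters of the Bayesian fused lasso can be estimated with the conjugate Gibbs or EM updates of Kyung, Gill, Ghosh and Casella (2010). We ask what these updates estimate. They normalize the two penalties separately, and so leave out the normalizing constant of the prior. We evaluate that constant exactly, in every dimension, in terms of Bessel functions, and determine the effect of leaving it out. The EM iteration diverges from every starting point whenever $p>n$, and for $p\le n$ whenever $R^2<4(n-1)(p-1)/(n+p-2)^2$. This threshold is sharp up to replacing $p$ by $p+2$. When $p\gg n\log n$, the Gibbs sampler concentrates the tuning parameters at a point that does not depend on the data. In signal approximation it returns a flat line for every bounded signal, whereas the sampler with the exact constant is consistent.

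**Keywords:** Hierarchical Models, Empirical Bayes, Gibbs Sampling, Normalizing Constants, Elastic Net

## 1 Introduction

One attraction of a Bayesian treatment of penalized regression is that the tuning parameters can be estimated along with the coefficients. This is most valuable when there are two penalties, since cross-validation must then search a two-dimensional grid. It is also the case in which the prior is hardest to normalize.

We work with the normal linear model with $n\ge2$ observations, $p\ge2$ predictors and a flat prior on the intercept. Integrating out the intercept centers $y$ and the columns of $X$, and leaves the likelihood

$$\sigma^{-N}\exp\{-\|y-X\beta\|^2/2\sigma^2\},\qquad N=n-1 .$$

Throughout, $y\ne0$ and $X\ne 0$ are centered and $\pi(\sigma^2)=1/\sigma^2$. We write $H$ for the projection onto the column space of $X$, and $R^2=\|Hy\|^2/\|y\|^2$.

### 1.1 Lassos with Two Penalties

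Building on Park and Casella (2008), Kyung *et al.* (2010) gave Bayesian versions of the fused lasso (Tibshirani *et al.* 2005) and the elastic net. For $\gamma=\beta/\sigma$ and $(D\gamma)_j=\gamma_{j+1}-\gamma_j$, the fused lasso prior is

$$\pi(\gamma\mid\lambda)=\frac{e^{-h(\gamma)}}{Z_p(\lambda)},\qquad h(\gamma)=\lambda_1\|\gamma\|_1+\lambda_2\|D\gamma\|_1,\qquad \lambda_1,\lambda_2>0. \tag{1}$$

For the elastic net, $h(\gamma)=\lambda_1\|\gamma\|_1+\lambda_2\|\gamma\|^2/2$. Unless we say otherwise, $h$ is the fused penalty.

Their sampler attaches a latent variance $\tau_j^2$ to each coefficient and $\omega_j^2$ to each difference. Let $\pi(\lambda)$ be the hyperprior under which $\lambda_1^2$ and $\lambda_2^2$ are independent gamma variables with shape $r$ and rate $\delta$. The published Gibbs updates (their Appendix 2.4) are

$$\lambda_1^2\sim\text{gamma}\Big(p+r,\ \tfrac12\sum\tau_j^2+\delta\Big),\qquad \lambda_2^2\sim\text{gamma}\Big(p-1+r,\ \tfrac12\sum\omega_j^2+\delta\Big), \tag{2}$$

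and the published EM updates for marginal maximum likelihood are

$$\lambda_1^2\leftarrow\frac{2p}{\sum E[\tau_j^2\mid y,\lambda]},\qquad \lambda_2^2\leftarrow\frac{2(p-1)}{\sum E[\omega_j^2\mid y,\lambda]} . \tag{3}$$

For the elastic net, the second EM update is $\lambda_2\leftarrow p/E[\|\gamma\|^2\mid y,\lambda]$.

These formulas treat $p$ coefficients and their $p-1$ differences as $2p-1$ separate pieces of information about $\lambda$. Our question is what they estimate as a result.

### 1.2 Normalizing Constants

The closest earlier work is Vats (2017). She observed that independent exponential latent variances do not produce (1), found the correct mixing law up to its constant, and proved geometric ergodicity for fixed $\lambda$. For the elastic net the constant factors over coordinates, and its role in inference on the tuning parameters is treated by Hans (2011) and Hans and Liu (2025). For a single homogeneous penalty the constant is a power of $\lambda$ (Pereyra *et al.* 2015). For general penalties, Vidal *et al.* (2020) estimate its logarithmic gradient with a second Markov chain.

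In statistical physics, (1) is a solid-on-solid interface in an external field. The reduction of such transfer operators to differential equations, and the appearance of Bessel functions, go back to Burkhardt (1981) and van Leeuwen and Hilhorst (1981). We use that method in Section 2. We know of no earlier evaluation of $Z_p$ for the fused lasso, and no analysis of where (2) and (3) lead.

### 1.3 Summary

Section 2 identifies the target of the published updates and evaluates $Z_p$. Section 3 gives the divergence threshold for the EM algorithm, and Section 4 gives the high-dimensional limit of the Gibbs sampler. Section 5 applies the results to regression and signal approximation, and Section 6 is a discussion. Proofs are in the Appendix.

## 2 The Normalizing Constant

### 2.1 The Target of the Updates

Put $\rho=1/\sigma$. For fixed $\lambda$, the posterior density of $(\rho,\gamma)$ is proportional to

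$$\rho^{N-1}e^{-U},\qquad U=\tfrac12\|\rho y-X\gamma\|^2+h(\gamma). \tag{4}$$

The marginal likelihood $L(\lambda)$ is proportional to the integral of (4) divided by $Z_p(\lambda)$. We scale $L$ so that it is the Bayes factor against $\beta=0$.

Let $T=\mathrm{diag}(\tau_j^2)$, $\Omega=\mathrm{diag}(\omega_j^2)$ and $\Sigma^{-1}=T^{-1}+D'\Omega^{-1}D$. By inspection, the published full conditionals, including (2), are those of the following density for $(\beta,\sigma^2,\tau^2,\omega^2,\lambda)$:

$$\frac{\pi(\lambda)}{\sigma^{N+p+2}}\exp\Big\{-\frac{\|y-X\beta\|^2+\beta'\Sigma^{-1}\beta}{2\sigma^2}\Big\}\prod_{j=1}^p\frac{\lambda_1^2}{\tau_j}e^{-\lambda_1^2\tau_j^2/2}\prod_{j=1}^{p-1}\frac{\lambda_2^2}{\omega_j}e^{-\lambda_2^2\omega_j^2/2}.$$

Integrating out the latent variances (Andrews and Mallows 1974) leaves $\pi(\lambda)\lambda_1^p\lambda_2^{p-1}$ times (4). The sampler is therefore correct for fixed $\lambda$. However, the stationary density of $\lambda$ is proportional to

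$$\pi(\lambda)W(\lambda)L(\lambda),\qquad W(\lambda)=\lambda_1^p\lambda_2^{p-1}Z_p(\lambda), \tag{5}$$

and (3) is the EM algorithm for $WL$.

A change of variables gives $W(t\lambda)=t^{p-1}W(\lambda)$, while $L(t\lambda)$ stays bounded away from zero as $t\to\infty$ (see (13) below). Hence the function that (3) climbs is unbounded for every data set, and at best a local maximum can be found.

### 2.2 Exact Evaluation

Let $\nu=2\lambda_2/\lambda_1$, and let $j_1<j_2<\cdots$ be the positive zeros of the derivative of the Bessel function $J_\nu$.

**Proposition 2.1.** *For all $p\ge1$,*

$$Z_p(\lambda)=\frac2{\lambda_1}\sum_{k\ge1}w_k\Big(\frac{8\lambda_2}{\lambda_1^2j_k^2}\Big)^{p-1},\qquad w_k=\frac{4\big(\int_0^{j_k}tJ_\nu(t)\,dt\big)^2}{j_k^2(j_k^2-\nu^2)J_\nu(j_k)^2}, \tag{6}$$

*where $w_k\ge0$, $w_1>0$ and $\sum w_k=1$. Moreover, for noninteger $b>0$ and small $z$,*

$$\sum_{p\ge1}Z_p(1,b)z^{p-1}=2\sum_{k\ge0}\frac{c_kz^k}{k+1}-2\,\frac{\sum_{k\ge0}kc_kz^k}{\sum_{k\ge0}(k+b)d_kz^k}\sum_{k\ge0}\frac{d_kz^k}{k+b+1}, \tag{7}$$

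*where $c_k=\prod_{i=1}^k 2b/(b^2-i^2)$ and $d_k=\prod_{i=1}^k(-2b)/\{i(i+2b)\}$.*

The proof is in Appendix 1. By (7), homogeneity and continuity, $Z_p$ is a rational function. For example,

$$Z_2=\frac{2(2\lambda_1+\lambda_2)}{\lambda_1(\lambda_1+\lambda_2)^2},\qquad Z_3=\frac{8(6\lambda_1^2+9\lambda_1\lambda_2+2\lambda_2^2)}{3\lambda_1(\lambda_1+\lambda_2)^2(\lambda_1+2\lambda_2)(2\lambda_1+\lambda_2)} .$$

Formula (6) is better suited to computation, because its terms are nonnegative and $\sum w_k=1$ bounds the truncation error. As a check, $Z_3(1,1)=34/27\approx1.2593$, and the series begins $1.2530+0.0059+0.0003$.

We can now define the *corrected sampler*. It replaces (2) by a draw from

$$\pi(\lambda\mid\gamma)\propto\frac{\pi(\lambda)}{Z_p(\lambda)}\exp\{-\lambda_1\|\gamma\|_1-\lambda_2\|D\gamma\|_1\},$$

made immediately before the latent variances are refreshed. Its stationary law is the posterior under the intended hyperprior $\pi$. Since $\log Z_p$ is convex, this bivariate density is log-concave when $r\ge1/2$.

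## 3 The EM Algorithm

We study (3) with exact expectations, so Monte Carlo error plays no part. Write $E$ for expectation under (4), and set

$$A=\lambda_1E\|\gamma\|_1,\qquad B=\lambda_2E\|D\gamma\|_1 .$$

The inverse Gaussian conditionals give $E[\tau_j^2\mid\gamma]=|\gamma_j|/\lambda_1+1/\lambda_1^2$, and similarly for $\omega_j^2$. Thus (3) reads

$$\lambda_1^2\leftarrow\frac{2p}{p+A}\,\lambda_1^2,\qquad\lambda_2^2\leftarrow\frac{2(p-1)}{p-1+B}\,\lambda_2^2 . \tag{8}$$

For the elastic net we set $B=\lambda_2E\|\gamma\|^2$, and the second update is $\lambda_2\leftarrow p\lambda_2/B$.

A fixed point of (8) needs $A+B=2p-1$, whereas the prior mean of the penalty is only $p$. The data have to supply the difference, and the following identity limits how much they can supply. Define

$$s=\sqrt{1-R^2},\qquad K=(n-1)\,\frac{1-s}{1+s}.$$

**Lemma 3.1.** *For the fused lasso and the elastic net, and for all $X$, $y$ and $\lambda$,*

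$$A+B=p+K-E\Big\|X\gamma-\frac{\rho Hy}{1+s}\Big\|^2 .$$

**Proposition 3.2.**

*(a) Suppose $K<p-1$. Each step of (3) multiplies $(\lambda_1^{2p}\lambda_2^{2p-2})^{1/(2p-1)}$ by at least $(4p-2)/(3p-1+K)>1$. From every starting point, $\lambda_1\to\infty$ and the posterior of $\beta$ converges to the point mass at zero.*

*(b) Suppose $K>p+1$ and $R^2<1$. If $X$ has rank one and its columns sum to zero, then (3) has a fixed point in $(0,\infty)^2$.*

*(c) For the elastic net with $K<p$, the product $\lambda_1^4\lambda_2$ grows geometrically from every starting point, and the posterior of $\beta$ converges to the point mass at zero.*

Both results are proved in Appendix 2. The condition in (a) holds for all data when $p>n$. When $p\le n$ it is equivalent to

$$R^2<\frac{4(n-1)(p-1)}{(n+p-2)^2}. \tag{9}$$

The designs in (b) realize every $R^2\in(0,1)$, with standardized columns if $p$ is even. So no criterion based on $(n,p,R^2)$ can raise the bound on $K$ in (a) by more than $2$.

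Even when a fixed point exists, it is constrained. From $A=p$, $B=p-1$ and $\|D\gamma\|_1\le2\|\gamma\|_1$ we get $\lambda_2/\lambda_1\ge(p-1)/2p$. The algorithm can never settle on the ordinary lasso, however irrelevant the ordering of the predictors is.

## 4 The Gibbs Sampler

In the Gibbs sampler the gamma hyperprior prevents divergence, but $\lambda$ may then be determined mainly by the tail of that hyperprior. Let $\widetilde\Pi$ denote the stationary law of the published sampler.

**Proposition 4.1.** *If $K<p-1$, then under $\widetilde\Pi$ the sum $\lambda_1^2+\lambda_2^2$ is stochastically at least as large as a gamma variable with shape $2r+(p-1-K)/2$ and rate $\delta$.*

In high dimensions, (6) locates both parameters. Let $\nu_*$ be the maximizer, shown below to be unique, of

$$\nu\mapsto\frac{\nu^2}{j_1(\nu)^2\sqrt{4+\nu^2}},\qquad\text{and put}\qquad x_*=\frac{(2,\nu_*)}{\sqrt{2(4+\nu_*^2)}} .$$

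Interpolating tabulated zeros gives $\nu_*\approx1.9$ and $x_*\approx(0.51,0.49)$. The proofs do not use these numerical values. Finally, let $\xi=\|X'y\|_\infty/\|y\|$.

**Proposition 4.2.** *Fix $r$ and $\delta$, and take any sequence of data sets with $p\ge n$ and $p\to\infty$.*

*(a) If $\operatorname{tr}X'X=o(p^2)$ and $N\log(1+N\xi^2/p)=o(p)$, then for every neighborhood $V$ of $x_*$ there is a $c>0$ such that, for large $p$,*

$$\widetilde\Pi\big(\sqrt{\delta/p}\;(\lambda_1,\lambda_2)\notin V\big)\le e^{-cp}.$$

*(b) If $N\xi^2=o(p)$ and*

$$\epsilon_p=\frac1p\Big(\frac{\|X'y\|^2}{\|y\|^2}+\frac{\operatorname{tr}X'X}{N}\Big)\to0,$$

*then in addition $\|X\beta\|^2/(\epsilon_p\|y\|^2)$ is bounded in $\widetilde\Pi$-probability.*

The proofs are in Appendices 3 and 4. No model is assumed for $y$.

If the columns are standardized to unit variance, the conditions of (a) hold for every response once $p\gg n\log n$. The sampler then reports $\lambda_1\approx0.51\sqrt{p/\delta}$ and $\lambda_2\approx0.49\sqrt{p/\delta}$, whether the coefficients are sparse, piecewise constant or neither.

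If the columns have unit length, $\xi$ is the largest absolute marginal correlation. Both parts then apply whenever $p\ge n\to\infty$ and $\xi\to0$, and the fitted values vanish relative to $y$.

## 5 Applications

### 5.1 Regression

Table 1 evaluates the thresholds at sample sizes used by Kyung *et al.* (2010). These are not weak-signal conditions. At $n=100$ and $p=40$, for instance, the EM algorithm diverges even when the overall $F$ statistic is $6$. The simulation tables in that paper were produced with the Gibbs updates, so this divergence would not appear in them.

Table 1: Values of $R^2$ below which the EM algorithm diverges, for every design and starting point.

| Setting | $n$ | $p$ | Fused lasso | Elastic net |
|---|---|---|---|---|
| Examples 1 and 2 | 20 | 8 | 0.787 | 0.834 |
| Example 3 | 100 | 40 | 0.811 | 0.820 |
| Prostate training set | 67 | 8 | 0.347 | 0.386 |

### 5.2 Signal Approximation

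A standard use of the fused lasso has one coefficient for each observation. Then $p=n$ and, after centering, $X=I-\mathbf 1\mathbf 1'/n$. Let $\Pi$ denote the stationary law of the corrected sampler.

**Proposition 5.1.** *Fix $r$ and $\delta$, and let $n\to\infty$.*

*(a) If $\|y\|_\infty=o(\|y\|)$, then $\|X\beta\|=O(n^{-1/2}\|y\|)$ in $\widetilde\Pi$-probability.*

*(b) Let $y=X(\beta_0+\sigma_0\varepsilon)$, with $\varepsilon\sim N_n(0,I)$, $\sigma_0>0$ fixed and $\|D\beta_0\|_1=o(n)$. Then for every $\eta>0$,*

$$\Pi\big(\|X(\beta-\beta_0)\|^2\ge\eta^2n\big)\to0\quad\text{in probability.}$$

The proof is in Appendix 5. The condition in (a) holds in probability for every bounded signal observed with normal noise. It also holds for a noiseless step of any height at the midpoint. In all these cases the published sampler fits an asymptotically flat line. With the same hyperprior and the constant (6), every signal whose average increment tends to zero is recovered.

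## 6 Discussion

For the lasso and the group lasso, the penalty terms act on separate coordinates. The factor $W$ is then constant and the conjugate updates are correct. For the fused lasso and the elastic net, the samplers remain correct at fixed $\lambda$. The difficulty arises only when overlapping penalties are tuned as though they were separate.

By (5), doing so amounts to replacing the hyperprior $\pi$ by $\pi W$. A hyperprior chosen to be diffuse becomes one that concentrates exponentially fast in $p$, at a distance of order $\sqrt p$ from the origin. The repair changes one bivariate step of the sampler.

Our results have two limits. Proposition 5.1(b) gives consistency but no rate. Also, some authors use the power $\sigma^{-(2p-1)}$ in the prior (Shimamura *et al.* 2016). Lemma 3.1 then holds with $n+p-2$ in place of $n-1$, but we have not analyzed the Gibbs sampler for that variant.

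## Appendix

We write $(a,b)=(\lambda_1,\lambda_2)$, $q=p-1$ and $v=\rho y-X\gamma$, and use $E_0$ for expectation under the prior. In Appendices 2 to 4 we take $\|y\|=1$, which only rescales $\rho$. We use the following standard facts.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- A density equal to the standard normal density times a log-concave function has covariance at most $I$ (Brascamp and Lieb 1976).
- An increasing and a decreasing function of independent variables have nonpositive covariance (Harris 1960).
- If $J_\nu'(j)=0$, then $\int_0^jtJ_\nu(t)^2dt=(j^2-\nu^2)J_\nu(j)^2/2$. Also $J_\nu>0$ on $(0,j_1]$, $j_1$ is continuous in $\nu>0$, and $j_1/\nu\to1$ as $\nu\to\infty$ (Watson 1944).

### 1. Proof of Proposition 2.1

On $L^2(e^{-a|x|}dx)$ define

$$\mathcal Tf(x)=\int e^{-b|x-x'|}f(x')e^{-a|x'|}dx',$$

so that $Z_p=\langle1,\mathcal T^{p-1}1\rangle$. The operator is self-adjoint and Hilbert-Schmidt. It is strictly positive because $e^{-b|x|}$ has a positive Fourier transform. It commutes with reflection, so the constant function expands in even eigenfunctions.

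The bounded Green's function of $b^2-d^2/dx^2$ is $e^{-b|x|}/2b$. Hence $\mathcal Tf=\kappa f$ if and only if $f$ is a bounded $C^2$ solution of

$$\kappa(b^2f-f'')=2be^{-a|x|}f .$$

For $x>0$ put $t=je^{-ax/2}$, with $j^2=8b/(a^2\kappa)$. The equation becomes Bessel's equation of order $\nu$. Boundedness forces $f$ to be a multiple of $J_\nu(t)$, and the even extension solves the equation on the whole line exactly when $J_\nu'(j)=0$. The even eigenpairs are therefore

$$\kappa_k=\frac{8b}{a^2j_k^2},\qquad f_k(x)=J_\nu(j_ke^{-a|x|/2}).$$

The same substitution gives

$$\langle1,f_k\rangle=\frac4{aj_k^2}\int_0^{j_k}tJ_\nu\,dt,\qquad\langle f_k,f_k\rangle=\frac4{aj_k^2}\int_0^{j_k}tJ_\nu^2\,dt .$$

Thus $\langle1,f_k\rangle^2/\langle f_k,f_k\rangle=2w_k/a$, and the spectral theorem gives (6). The case $p=1$ gives $\sum w_k=1$, and $f_1>0$ gives $w_1>0$.

For (7), take $a=1$. For small $z$, the function $u=\sum z^k\mathcal T^k1$ is the unique bounded solution of $u=1+z\mathcal Tu$. Equivalently, it is the unique bounded solution of

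$$b^2(u-1)-u''=2bze^{-|x|}u .$$

On $x\ge0$, the series $P=\sum c_kz^ke^{-kx}$ solves this equation and $Q=\sum d_kz^ke^{-(k+b)x}$ solves its homogeneous version. So $u$ is the even extension of $P-\{P'(0)/Q'(0)\}Q$. Evaluating $2\int_0^\infty e^{-x}u\,dx$ term by term gives (7). ∎

### 2. Proofs for the EM Algorithm

#### 2.1 Two Bounds

The function $U$ is convex and vanishes only at the origin. So (4) has exponential tails, which justifies the differentiations below. Convexity gives $U(\rho/2,\gamma/2)\le U(\rho,\gamma)/2$, and a change of variables yields

$$Ee^{U/2}\le2^{N+p}\quad\text{for all }\lambda. \tag{10}$$

By symmetry of the prior, the marginal density of $\rho$ is proportional to

$$\rho^{N-1}e^{-\rho^2/2}E_0\big[\cosh(\rho y'X\gamma)e^{-\|X\gamma\|^2/2}\big].$$

The last factor is nondecreasing in $\rho$, so

$$\rho\text{ is stochastically at least }\chi_N. \tag{11}$$

#### 2.2 Proof of Lemma 3.1

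Replacing $\rho$ by $t\rho$ inside $U$ multiplies the integral of (4) by $t^{-N}$. Replacing $\gamma$ by $t\gamma$ multiplies it by $t^{-p}$. Differentiating at $t=1$ gives

$$E[\rho y'v]=N,\qquad A+B=p+E[(X\gamma)'v].$$

Since $y'X\gamma=(Hy)'X\gamma$ and $\|Hy\|^2=1-s^2$, expanding the square gives

$$\frac{1-s}{1+s}\,\rho y'v-(X\gamma)'v=\Big\|X\gamma-\frac{\rho Hy}{1+s}\Big\|^2 .$$

Taking expectations completes the proof. ∎

#### 2.3 Proof of Proposition 3.2(a) and (c)

By (8), the weighted AM-GM inequality and Lemma 3.1, one step multiplies $(a^{2p}b^{2q})^{1/(p+q)}$ by at least

$$\frac{2(p+q)}{p+q+A+B}\ge\frac{4p-2}{3p-1+K}>1 .$$

We next show that $a\to\infty$. Write $\gamma=\gamma_1\mathbf 1+\zeta$. Then $\zeta$ has $q$ free coordinates and $\|\zeta\|_1\le p\|D\gamma\|_1$. Rescaling $\zeta$ alone gives

$$q=B+aE[\zeta'\operatorname{sgn}\gamma]-E[(X\zeta)'v].$$

By (10), the second moments of $b\|D\gamma\|_1$ and $\|v\|$ are bounded uniformly in $\lambda$. Hence $B\ge q-C(1+a)/b$ for a constant $C$ free of $\lambda$. With $\eta=q-K>0$, Lemma 3.1 gives

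$$A\le p-\eta+C(1+a)/b .$$

Fix $M$. Since $a^pb^q\to\infty$, at all late iterations $a\le M$ implies $A\le p-\eta/2$, and then $a$ grows by at least a fixed factor larger than one. At every iteration $a$ is multiplied by at least $c=\{2p/(2p+K)\}^{1/2}$. So $a$ eventually exceeds $M$ and afterwards stays above $cM$. As $M$ is arbitrary, $a\to\infty$.

Now $E\|\gamma\|_1\le(p+K)/a\to0$. By (11), $\beta=\gamma/\rho\to0$ in probability, which proves (a).

For (c), AM-GM and Lemma 3.1 show that one step multiplies $\lambda_1^4\lambda_2$ by

$$\Big(\frac{2p}{p+A}\Big)^2\frac pB\ge\Big(\frac{3p}{2p+K}\Big)^3>1 .$$

So $\max(\lambda_1,\lambda_2)\to\infty$. Since $A,B\le p+K$, we get $\gamma\to0$ in probability, and (11) applies again. ∎

#### 2.4 Proof of Proposition 3.2(b)

Write $\lambda=t(1,\vartheta)$. We look for a solution of $A=p$, $B=q$ in a rectangle $[t_0,t_1]\times[\vartheta_0,\vartheta_1]$.

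*The sides in $\vartheta$.* We always have $B\le2\vartheta A$ and $q\ge p/2$. So $B/q-A/p<0$ at $\vartheta_0=1/5$, for every $t$.

Because $X\mathbf 1=0$, the conditional density of $\gamma_1$ given $(\zeta,\rho)$ is proportional to $e^{-\phi}$, where $\phi(\gamma_1)=a\|\gamma_1\mathbf 1+\zeta\|_1$. Convexity and integration by parts give $E[\phi(\gamma_1)-\phi(0)]\le E[\gamma_1\phi'(\gamma_1)]=1$. Therefore

$$A\le1+aE\|\zeta\|_1\le1+p(p+K)/\vartheta .$$

Choose $\vartheta_1>\vartheta_0$ so large that $p-A>0$ there, for every $t$.

*The sides in $t$.* Put $e=Hy/R$, $v_0=s\rho$ and $v_1=e'v$. Let $f_\vartheta$ be the prior density of $e'X\gamma$ at $\lambda=(1,\vartheta)$, which is even and log-concave. The pair $(v_0,v_1)$ has density proportional to

$$v_0^{N-1}e^{-(v_0^2+v_1^2)/2}f_\vartheta\big(t(Rv_0/s-v_1)\big),\qquad v_0>0 .$$

Set

$$\Delta=\frac{\rho R}{1+s}-e'X\gamma=v_1-\sqrt{K/N}\,v_0 .$$

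Lemma 3.1 says that $A+B=p+K-E\Delta^2$. The Brascamp-Lieb inequality gives $\operatorname{Var}\Delta\le1+K/N\le2$. So $F=A+B-p-q$ satisfies

$$F\ge\eta:=K-p-1>0\quad\text{wherever }E\Delta=0 .$$

As $t\downarrow0$, the ratio $f_\vartheta(t\,\cdot)/f_\vartheta(0)$ increases to one. The moments of $(v_0,v_1)$ therefore tend to those of independent $\chi_N$ and $N(0,1)$ variables, uniformly on $[\vartheta_0,\vartheta_1]$ by Dini's theorem. In the limit $E\Delta<0$ and $E\Delta^2=K+1$, so $F=-p$. Fix $t_0$ so small that $E\Delta<0$ and $F<0$ along that side.

As $t\to\infty$, $E\|\gamma\|_1\le(p+K)/t\to0$. By (11) we can fix $t_1$ so that $E\Delta>0$ along that side.

*The fixed point.* Let $F_1=F$ where $E\Delta\le0$, and $F_1=\max(F,\eta)$ elsewhere. This function is continuous, negative at $t_0$ and positive at $t_1$. Let

$$F_2=(\vartheta_1-\vartheta)(B/q-A/p)+(\vartheta-\vartheta_0)(p-A),$$

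which is continuous, negative at $\vartheta_0$ and positive at $\vartheta_1$. By the Poincaré-Miranda theorem, two such functions have a common zero in the rectangle.

At this zero $F=0$, so $B/q-A/p=(p-A)(1/p+1/q)$. Then $F_2=0$ forces $A=p$, and hence $B=q$. ∎

### 3. Bounds on the Prior and the Marginal Likelihood

The Gaussian mixture arguments in the next lemma follow Eskenazis *et al.* (2018).

**Lemma A.1.**

*(i) $W(a,b)\le2^p\min(a,b)^{q}$.*

*(ii) $\log W$ is concave in $(\log a,\log b)$.*

*(iii) $E_0e^{u'\gamma}\le\prod_j(1-u_j^2/a^2)^{-1}$ when $\|u\|_\infty<a$. In particular, the prior covariance is at most $2I/a^2$.*

*Proof.* Dropping terms from $h$ gives $Z_p\le(2/a)^p$ and $Z_p\le(2/a)(2/b)^q$, which is (i).

Let $\tau_j^2$ and $\omega_j^2$ be independent exponentials with rates $a^2/2$ and $b^2/2$. Writing each Laplace factor as a normal mixture and integrating over $\gamma$ gives

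$$W=2^{p+q}(2\pi)^{-q/2}\,E\det(\Omega+DTD')^{-1/2}. \tag{12}$$

By the Cauchy-Binet formula, the determinant is a polynomial with nonnegative coefficients in the latent variances. Its logarithm is therefore convex in their logarithms. The variables $\log(a^2\tau_j^2)$ and $\log(b^2\omega_j^2)$ have log-concave densities free of $\lambda$, so Prékopa's theorem gives (ii).

The same calculation shows that the prior is a mixture of $N(0,\Sigma)$ laws with $\Sigma\le T$. The mixing law is the exponential product law reweighted by the factor $\det(\cdot)^{-1/2}$ in (12), which decreases in every latent variance. Harris's inequality then bounds $E_0e^{u'\gamma}$ by $Ee^{u'Tu/2}=\prod_j(1-u_j^2/a^2)^{-1}$. Expanding at $u=0$ gives the covariance bound. ∎

Now put $m(\rho)=E_0e^{-\|v\|^2/2}$ and $C_N=\int_0^\infty\rho^{N-1}e^{-\rho^2/2}d\rho$, so that

$$L=C_N^{-1}\int_0^\infty\rho^{N-1}m(\rho)\,d\rho .$$

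Jensen's inequality and Lemma A.1(iii) give

$$m(\rho)\ge e^{-\rho^2/2-\operatorname{tr}X'X/a^2},\qquad L\ge e^{-\operatorname{tr}X'X/a^2}. \tag{13}$$

For an upper bound, use $\|v\|^2/2\ge wy'v-w^2/2$, Lemma A.1(iii), and $-\log(1-x)\le2x$ on $[0,1/4]$. For $w\ge0$ with $w\xi\le a/2$ these give

$$E_0e^{wy'X\gamma}\le e^{\Lambda(w)},\qquad m(\rho)\le e^{w^2/2-w\rho+\Lambda(w)},\qquad\Lambda(w)=\frac{2w^2\|X'y\|^2}{a^2}. \tag{14}$$

Let $0<\epsilon\le1/2$ and $w_0=\epsilon a/\xi$, and take $w=\min(\rho,w_0)$. Since $\|X'y\|^2\le p\xi^2$, we obtain $m(\rho)\le e^{2\epsilon^2p}(e^{-\rho^2/2}+e^{-w_0\rho/2})$. The ratio $\Gamma(N)/C_N$ is the $N$th absolute moment of a standard normal, so it is at most $N^{N/2}$. Integrating over $\rho$,

$$L\le e^{2\epsilon^2p}\Big\{1+\Big(\frac{2\xi\sqrt N}{\epsilon a}\Big)^N\Big\}. \tag{15}$$

### 4. Proofs for the Gibbs Sampler

The density (5) is integrable in both propositions. If $s>0$, this follows from $L\le s^{-N}$ and Lemma A.1(i). If $N\le q$, it follows from (15) and Lemma A.1(i).

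#### 4.1 Proof of Proposition 4.1

Given the direction of $\lambda$, its length $t$ has density proportional to $t^{4r-1}e^{-\delta t^2}WL$. By Lemma 3.1,

$$\frac{d\log(WL)}{d\log t}=p+q-A-B\ge q-K .$$

The density of $t$ is therefore $t^{4r+q-K-1}e^{-\delta t^2}$ times a nondecreasing function, which gives the stochastic ordering. ∎

#### 4.2 Proof of Proposition 4.2(a)

Let $x=\sqrt{\delta/p}\,\lambda$. By homogeneity of $W$, its density is proportional to

$$(x_1x_2)^{2r-1}e^{-p\|x\|^2}W(x)L(\lambda). \tag{16}$$

Set $G(x)=2x_1\nu^2/j_1(\nu)^2$, with $\nu=2x_2/x_1$. Formula (6) gives

$$2w_1G^{q}\le W\le2G^{q},$$

where $w_1$ is positive and continuous in $\nu$. Taking $q$th roots and letting $p\to\infty$ in Lemma A.1, we find that $G\le2\min(x_1,x_2)$ and that $\log G$ is concave in $(\log x_1,\log x_2)$.

It follows that $\Psi(x)=\log G(x)-\|x\|^2$ is strictly concave in these coordinates and tends to $-\infty$ at infinity in them. So it has a unique maximizer. Since $G$ is homogeneous of degree one, the maximizer has $\|x\|^2=1/2$. On that circle $G$ is proportional to $\nu^2/(j_1^2\sqrt{4+\nu^2})$. Hence $\nu_*$ is unique and the maximizer is $x_*$.

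Choose $\epsilon\le1/2$ and $\alpha>0$ so that

$$\sup_{x\notin V}\Psi(x)<\Psi(x_*)-4\epsilon^2,\qquad\log(2\alpha)<\Psi(x_*)-2 .$$

We bound the integral of (16) over three regions.

*Near $x_*$.* Here (13) and $\operatorname{tr}X'X=o(p^2)$ give $L\ge e^{-o(p)}$. The total integral is therefore at least $\exp\{p\Psi(x_*)-p\epsilon^2-o(p)\}$.

*Outside $V$, with $x_1\ge\alpha$.* The term in braces in (15) is $e^{o(p)}$, by the hypothesis on $\xi$. Also $e^{-p\|x\|^2}W\le2e^{q\Psi(x)-\|x\|^2}$. This region contributes at most $\exp\{p\Psi(x_*)-2p\epsilon^2+o(p)\}$.

*The strip $x_1<\alpha$.* Here we use $W\le2^px_1^q$. Because $N\le q$, the product of $x_1^q$ and the term in braces in (15) is nondecreasing in $x_1$, so it is at most $\alpha^qe^{o(p)}$. This region contributes at most $(2\alpha)^pe^{p/2+o(p)}\le\exp\{p\Psi(x_*)-p\}$ for large $p$.

The last two contributions are exponentially smaller than the total. ∎

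#### 4.3 Proof of Proposition 4.2(b)

The hypotheses imply those of (a), so we may condition on $\lambda$ with $a^2\ge cp$. Fix $M\ge4$ and let $\rho_0=M\sqrt N$. For large $p$ we have $\rho_0\xi\le a/2$ and

$$\Lambda(\rho_0)+\operatorname{tr}X'X/a^2\le CN\epsilon_p,$$

where $C$ depends only on $M$ and $c$. By (13), and (14) with $w=\rho_0$,

$$\widetilde\Pi(\rho>\rho_0\mid\lambda)\le\frac{e^{CN\epsilon_p}}{C_N}\int_0^\infty\rho^{N-1}e^{-\rho_0\rho/2}d\rho\le\Big(\frac{2e^{C\epsilon_p}}M\Big)^N\le\frac4M$$

for large $p$. For $\rho\le\rho_0$, Jensen's inequality and the same two bounds give

$$\tfrac12E\big[\|X\gamma\|^2\mid\rho\big]\le\log E\big[e^{\|X\gamma\|^2/2}\mid\rho\big]=\log\frac{E_0e^{\rho y'X\gamma}}{e^{\rho^2/2}m(\rho)}\le CN\epsilon_p .$$

Since $M$ is arbitrary, $\|X\gamma\|^2/(N\epsilon_p)$ is bounded in probability. So is $N/\rho^2$, by (11). Their product is $\|X\beta\|^2/\epsilon_p$. ∎

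### 5. Proof of Proposition 5.1

Part (a) is Proposition 4.2(b) with $X'y=y$, $\operatorname{tr}X'X=N$ and $\epsilon_p=2/n$.

For (b) we no longer rescale $y$, and we follow the general scheme of Schwartz (1965). By the *mass* of a set we mean its integral under $\rho^{N-1}e^{-\|v\|^2/2}\pi(\gamma\mid\lambda)\pi(\lambda)$. Let $\mathcal E$ be the total mass, and let $\theta_0=X\beta_0$.

**The total mass.** Take $a\in[1/n,2/n]$ and $b\in[b_0,2b_0]$ with $b_0\ge1$. This set has prior probability of order $n^{-2r}$. On it $h(\theta_0)=o(n)$, because $\|\theta_0\|_\infty\le\|D\beta_0\|_1$.

Shift $\gamma$ by $\rho\theta_0$ in the integral defining $m$. The triangle inequality for $h$ and the symmetry of the prior give

$$m(\rho)\ge\exp\{-\tfrac12\rho^2\sigma_0^2\|X\varepsilon\|^2-\rho h(\theta_0)\}\,E_0e^{-\|\gamma\|^2/2}.$$

To bound the last factor, increase $a$ to $\sqrt b$ in the integrand, and apply Jensen's inequality, Lemma A.1 and (6). With $\nu=2\sqrt b$,

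$$E_0e^{-\|\gamma\|^2/2}\ge\frac{Z_n(\sqrt b,b)}{Z_n(a,b)}e^{-n/b}\ge\frac{aw_1}{\sqrt b}\Big(\frac\nu{j_1}\Big)^{2N}e^{-n/b}.$$

The exponential rate of decay in $n$ tends to zero as $b_0\to\infty$. Integrating over $\sigma_0\rho\in[1,1+1/n]$, and using that $b_0$ is arbitrary,

$$\mathcal E\ge\sigma_0^{-N}e^{-\|X\varepsilon\|^2/2-o_P(n)}=\sigma_0^{-N}e^{-n/2-o_P(n)} . \tag{17}$$

We split the parameter space into three regions, using a constant $M$ chosen in the third.

**Region 1: $\rho\le1/(2\sigma_0)$.** Its mass is at most $(2\sigma_0)^{-N}$. This is negligible against (17) because $\log2>1/2$.

**Region 2: $\rho>1/(2\sigma_0)$ and $\rho\max(a,b)\le M$.** Since $\pi\{\max(a,b)\le x\}=O(x^{4r})$, this region has finite measure under $\pi(d\lambda)\,d\rho/\rho$, and that measure does not depend on $n$. Note that $(2\pi)^{-N/2}\rho^Nm(\rho)$ is the density of $y$ under the predictive law $P_{\lambda,\rho}$.

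Under $P_{\lambda,\rho}$, condition on the noise and on the odd-indexed coefficients. The even-indexed $\beta_j$ are then independent, with $3M$-Lipschitz log densities. Comparing an interval of length $2t$ with its translate by $2t$ shows that its complement has probability at least $g_t=e^{-6Mt}/2$.

Let $\mathcal A$ be the event that $|y_j-y_{j-1}|>t$ for less than a fraction $g_t/2$ of the even indices. By Hoeffding's inequality, $P_{\lambda,\rho}(\mathcal A)\le e^{-cn}$ throughout the region.

Under the true law, all but $o(n)$ increments of $\beta_0$ are at most one in absolute value, and normal tails decay faster than $g_t$. So for a large fixed $t$, $\mathcal A$ has probability tending to one.

By Fubini's theorem, the true expectation of

$$1_{\mathcal A}\cdot\frac{\text{mass of Region 2}}{\sigma_0^{-N}e^{-\|X\varepsilon\|^2/2}}$$

is $O(e^{-cn})$. Markov's inequality and (17) show that this region is negligible.

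**Region 3: $\rho\max(a,b)>M$.** By (10), $\Pi(h>4n)\le4^ne^{-2n}\to0$. On this region $h(\gamma)\ge M\|D\beta\|_1/2$, so we may assume $\|D\beta\|_1\le8n/M$.

Let $u=X(\beta-\beta_0)$. Let $P_\ell$ be the projection that averages over consecutive blocks of length $\ell$, the last block possibly shorter. Let $\varepsilon^>$ keep the entries of $\varepsilon$ that exceed $\ell$ in absolute value and set the others to zero. Since $\|(I-P_\ell)u\|_1\le\ell\|Du\|_1$,

$$\varepsilon'u\le(\|P_\ell\varepsilon\|+\|\varepsilon^>\|)\,\|u\|+\ell^2\|Du\|_1 .$$

By the law of large numbers, we can fix $\ell$ so that the sum in parentheses is at most $\eta\sqrt n/(8\sigma_0)$ with probability tending to one. Because $\|Du\|_1\le8n/M+o(n)$, we can then fix $M$ so that $2\sigma_0\ell^2\|Du\|_1\le\eta^2n/4$ for large $n$.

With these choices, $\|u\|^2\ge\eta^2n$ implies

$$\|y-X\beta\|^2=\sigma_0^2\|X\varepsilon\|^2-2\sigma_0\varepsilon'u+\|u\|^2\ge\sigma_0^2\|X\varepsilon\|^2+\eta^2n/2=:S^2 .$$

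The mass of all such parameter values is at most

$$\int_0^\infty\rho^{N-1}e^{-\rho^2S^2/2}d\rho=C_NS^{-N}=(\sigma_0^2+\eta^2/2)^{-N/2}e^{-n/2+o_P(n)},$$

which is exponentially smaller than (17). Together the three regions give $\Pi(\|u\|^2\ge\eta^2n)\to0$ in probability. ∎
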